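# Step-Down Tests for Mixed Parameters and Their False Rejections in Small Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-type simultaneous intervals for empirical best predictors provide a single-step multiple test for $D$ small areas. It is tempting to sharpen this test by recomputing the critical value over the areas that remain undecided. We ask whether this step-down device controls the family-wise error rate for one-sided hypotheses about realized random effects. We consider balanced, correctly specified models with fixed parameters and a least favourable common threshold, which grows with $D$. The number of false rejections is of order $\sqrt{\log D}$ under the Fay–Herriot model, $D^{\kappa+o_P(1)}$ with an explicit $\kappa>0$ under the Poisson-gamma model, and $D^{1/2+o_P(1)}$ under the Poisson-lognormal model. In all three cases the family-wise error rate tends to one. For known parameters and i.i.d. studentized errors, we bound the expected number of false rejections by a sharp multiple of $\sqrt D$. We also show that a procedure whose validity rests on the law of the prediction errors alone is contained in a valid single-step procedure. Finally, we justify a conditional alternative for the area-level models.

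## 1 Introduction

Generalized linear mixed models (GLMM) are used to decide which small areas meet a target, for instance which counties have a poverty rate below a benchmark. Reluga et al. (2019b) build simultaneous confidence intervals (SCI) and a multiple test from the maximum of the studentized errors of the empirical best predictor (EBP). Their test has a single step, and they suggest a step-down extension to gain power, pointing to a version for the false discovery rate. For linear mixed models, Reluga et al. (2019a) recommend the step-down method of Romano and Wolf (2005) for strong control of the family-wise error rate (FWER). With fixed parameters, stepping down costs nothing. A mixed parameter, however, is random, and so is the set of true hypotheses. To our knowledge, the consequences for step-down tests under mixed models have not been examined.

We determine how many false rejections the Romano–Wolf iteration can make under four balanced models. Under the logit model it is harmless, but asymptotically it adds nothing. Under the Fay–Herriot, Poisson-gamma and Poisson-lognormal models there are thresholds at which the FWER tends to one, and we find the worst-case growth of the number of errors. These results hold for known parameters and for the parametric bootstrap. We then show that no other use of the error distribution alone can improve on single-step testing.

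Step-down testing goes back to Holm (1979) and rests on the closure principle of Marcus et al. (1976). For fixed hypotheses, Goeman et al. (2021) show that only closed testing procedures are admissible. Jin and Candès (2023) study random hypotheses in conformal selection. They observe that their p-values need not be valid conditionally on the hypothesis being true, and they establish false discovery rate control. A related notion is that of compound p-values, which are valid only on average (see Barber and Samworth, 2025). The closest result we know is due to Lee et al. (2026, Proposition 27). They construct independent compound p-values, with a single true hypothesis, for which Holm's procedure loses FWER control. We find the failure in standard models with no such construction, obtain its size, and characterize the procedures that escape it. Kramlinger et al. (2018) compare marginal and conditional inference for mixed parameters using quadratic forms.

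Section 2 introduces the procedure and the models. Section 3 counts false rejections, and Section 4 identifies valid procedures. Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Best Prediction and Step-Down Testing

Let $(y_d,\zeta_d)$, $d\in[D]=\{1,\dots,D\}$, be independent pairs of data and mixed parameters whose law depends on $\theta$. The best predictor (BP) is $\tilde\zeta_d=\mathbb E(\zeta_d\mid y_d)=\psi_d(y_d,\theta)$, and the EBP is $\hat\zeta_d=\psi_d(y_d,\hat\theta)$. Put $g_{1d}(\theta)=\mathbb E(\tilde\zeta_d-\zeta_d)^2$ and $\hat\sigma_d^2=g_{1d}(\hat\theta)$. Throughout, $\alpha\in(0,1)$ is fixed and $a=-\log(1-\alpha)$.

### 2.1 The procedure

Let $S_{0d}=(\hat\zeta_d-\zeta_d)/\hat\sigma_d$. Its bootstrap copy $S_{Bd}$ is obtained by drawing new random effects and data under $\hat\theta$ and refitting the model. For nonempty $A\subseteq[D]$, define
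$$q(A)=\inf\Big\{t: P^*\Big(\max_{d\in A}|S_{Bd}|\le t\Big)\ge 1-\alpha\Big\}.$$
The SCI of Reluga et al. (2019b) is $\hat\zeta_d\pm q([D])\hat\sigma_d$, $d\in[D]$. We say that $\theta$ is *known* if $\hat\theta$ and its bootstrap version $\hat\theta^*$ are both set to $\theta$.

A point hypothesis about a continuous random effect has probability zero. We therefore consider
$$H_d:\ \zeta_d\ge c_d,\qquad d\in[D],$$
for given thresholds $c_d$. Rejecting $H_d$ declares that area $d$ lies below its benchmark. The *step-down procedure* starts from $A_1=[D]$ and sets
$$A_{i+1}=\{d\in A_i:\ \hat\zeta_d+q(A_i)\hat\sigma_d\ge c_d\}.\tag{1}$$
It stops when the undecided set is empty or no longer changes, and it rejects all hypotheses outside that set. The *single-step procedure* stops after one round.

Let $V$ be the number of true hypotheses rejected by (1). The FWER is $P(V\ge1)$, computed over data and random effects, like the coverage of the SCI. The single-step procedure errs only if the SCI fails to cover, so for known $\theta$ its FWER is at most $\alpha$.

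### 2.2 Four examples

We call a model *balanced* if its areas are identically distributed. We use the following balanced models.

- **Logit:** $y_d\mid\zeta_d\sim Bin(n,\zeta_d)$ and $\operatorname{logit}\zeta_d\sim N(\beta,\delta^2)$. This is the unit-level model without covariates.
- **Fay–Herriot:** $y_d\mid\zeta_d\sim N(\zeta_d,1)$ and $\zeta_d\sim N(\beta,\delta^2)$. Here $\tilde\zeta_d=\beta+\gamma(y_d-\beta)$ with $\gamma=\delta^2/(1+\delta^2)$.
- **Poisson-gamma:** $y_d\mid\zeta_d\sim Poiss(\zeta_d)$ and $\zeta_d=\lambda w_d$, where $\lambda=e^\beta$ and $w_d\sim Gamma(\delta,\delta)$. Here $\tilde\zeta_d=\gamma(y_d+\delta)$ with $\gamma=\lambda/(\lambda+\delta)$.
- **Poisson-lognormal:** $y_d\mid\zeta_d\sim Poiss(\zeta_d)$ and $\log\zeta_d\sim N(\beta,\delta^2)$.

In each case $\theta=(\beta,\delta)$. The versions with covariates replace $\beta$ by $x_d^t\beta$.

## 3 False Rejections of the Step-Down Procedure

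Let $\mathcal H$ be the set of true hypotheses. The classical proof of validity bounds the FWER by $P\{\max_{d\in\mathcal H}|S_{0d}|>q(\mathcal H)\}$. For a fixed set and known $\theta$, this is at most $\alpha$. Here $\mathcal H$ collects the areas with large random effects, and their predictors tend to fall short.

What survives is a counting argument. At most $j-1$ hypotheses are rejected in rounds that begin with fewer than $j$ undecided areas. Hence, for every $j\in[D]$,
$$V\le j-1+\#\Big\{d:\ -S_{0d}>\min_{|A|\ge j}q(A)\Big\}.\tag{2}$$
This gives a square-root law.

**Proposition 1.** *Let $\theta$ be known and let the $S_{0d}$ be i.i.d. Then, for all $D$ and all thresholds,*
$$\mathbb E V\le 2\sqrt{aD}.$$
*The constant is sharp. For each $0<v<2\sqrt a$ there are balanced models, depending on $D$, and a common threshold for which $V/\sqrt D\to v$ in probability.*

The models that attain the constant are artificial. Our main result shows how close the usual models come to it. For the Poisson-gamma model, put
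$$\ell=-\log\gamma,\qquad \chi(u)=-\log(1-u)-u,$$
and let $s$ and $\kappa$ be the unique solutions in $(0,1)$ of
$$\chi(s)=\ell,\qquad \chi\{(1-\kappa)s\}+(1-\kappa)\min(\ell,s)=\ell.\tag{3}$$
Write $V(c)$ for $V$ when all thresholds equal $c$. Sequences $c_D$ are nonrandom.

**Proposition 2.** *Consider the balanced models of Section 2.2 under Conditions 1–3 of Appendix A.1, and let $D\to\infty$.*

*(a) Logit. With probability tending to one, the step-down and single-step procedures coincide for all common thresholds $c\le1$.*

*(b) Fay–Herriot. For every sequence $c_D$, $V(c_D)=O_P(\sqrt{\log D})$. For every $0<v<\alpha\sqrt{\pi\gamma(1-\gamma)}$ there is a sequence $c_D$ with $V(c_D)/\sqrt{\log D}\to v$ in probability.*

*(c) Poisson-gamma. We have $\sup_cV(c)\le D^{\kappa+o_P(1)}$, and $V(c_D)=D^{\kappa+o_P(1)}$ for some sequence $c_D$.*

*(d) Poisson-lognormal. We have $\sup_cV(c)\le D^{1/2+o_P(1)}$, and $V(c_D)=D^{1/2+o_P(1)}$ for some sequence $c_D$. The latter remains true if (1) is stopped after two rounds.*

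**Corollary 1.** *In cases (b)–(d), the FWER tends to one along these sequences for every nominal level $\alpha$. The conditional FWER, given $\zeta_1,\dots,\zeta_D$, tends to one in probability.*

The second statement follows from the first by Markov's inequality. Thus the failure also occurs under repeated sampling from most fixed populations.

The exponent $\kappa$ depends only on the weight $\gamma$ of the area's own count. For $\gamma=0.1,\ 0.5,\ 0.9$ it is approximately $0.06,\ 0.32,\ 0.36$. As $\gamma\to1$ we have $\ell\sim s^2/2$, and (3) reduces to $(1-\kappa)^2=\kappa$. Hence
$$\kappa\to(3-\sqrt5)/2\approx0.382,$$
so large expected counts do not make the exponent small.

**Remark 1.** The harmful thresholds grow with $D$, and all but a vanishing fraction of the hypotheses are then false. This is the situation in which stepping down is expected to help most. In the Poisson models, the undecided areas have large counts and hence large conditional variances, whereas $q(A)$ treats them as typical areas. This accounts for the gap between (b) and (c)–(d).

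**Remark 2.** A two-sided step-down test also removes the areas whose intervals lie above $c_d$. Since $q(A)$ increases with $A$, induction shows that its undecided sets are contained in those of (1). The lower bounds in Proposition 2 therefore apply to its number of wrong directional conclusions.

## 4 Which Procedures Remain Valid

One might hope for a better way to recycle the bootstrap distribution. Suppose that this distribution is exact, so that the law $Q$ of the vector $E=(-S_{0d})_{d\in[D]}$ is known. The observed statistics are $T_d=(c_d-\hat\zeta_d)/\hat\sigma_d$, and $H_d$ is true exactly when $E_d\ge T_d$.

Consider any measurable rule $t\mapsto R(t)\subseteq[D]$, which may depend on $Q$ and rejects the hypotheses in $R(T)$. Step-down, step-up, fixed-sequence and closed tests calibrated from $Q$ are all of this form. Call $R$ *monotone* if increasing any coordinate of $t$ cannot shrink $R(t)$. Put
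$$q_d=\inf\{t_d:\ t\in\mathbb R^D,\ d\in R(t)\},$$
with $\inf\emptyset=\infty$. Then $R(t)$ is contained in the single-step rule $\{d:t_d\ge q_d\}$.

**Proposition 3.** *(a) Let $Q$ have continuous marginals. If $R$ has FWER at most $\alpha$ under every law of $(T,E)$ with $E\sim Q$, then*
$$Q(E_d\ge q_d\text{ for some }d)\le\alpha .$$
*Thus $R$ is contained in a single-step rule of the same level.*

*(b) Let $Q=F^{\otimes D}$, where $F$ is continuous and symmetric with unit variance. Let $R$ be monotone and $\alpha<1/8$. Suppose only that $R$ has FWER at most $\alpha$ whenever $E\sim Q$, the pairs $(T_d,E_d)$ are independent, and $\mathbb E(E_d\mid T_d)=0$. Then*
$$\sum_{d=1}^D\{1-F(q_d)\}\le\frac{1-\sqrt{1-8\alpha}}{4}.$$

Part (b) restricts attention to independent areas and genuine best predictors, and it includes exactly normal errors. At $\alpha=0.05$, it says that $R$ rejects no more than a weighted Bonferroni rule of level $0.057$.

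A substantial improvement must therefore use how the errors depend on the data. Let
$$\hat\pi_d=P_{\hat\theta}(\zeta_d\ge c_d\mid y_d).$$
Reject the $k$ hypotheses with the smallest $\hat\pi_d$, where $k\ge0$ is the largest integer such that
$$\prod_{i=1}^k(1-\hat\pi_{(i)})\ge1-\alpha.\tag{4}$$
No larger set has a fitted conditional error probability of at most $\alpha$. The rule itself is not new: it is the excursion set of Bolin and Lindgren (2015) for independent areas. We show that estimating $\theta$ does not spoil it, even at extreme thresholds.

**Proposition 4.** *Consider the Fay–Herriot, Poisson-gamma or Poisson-lognormal model, with or without covariates. Under Conditions 1 and 2 of Appendix A.1, rule (4) satisfies*
$$\limsup_{D\to\infty}\ \sup_{c_1,\dots,c_D}\mathrm{FWER}\le\alpha.$$

## 5 Conclusions

Simultaneous intervals for mixed parameters justify a single-step test, but not its iteration. The iteration can make polynomially many false rejections under both area-level Poisson models, with different exponents. If more power is needed, the conditional rule (4) is asymptotically valid and requires no bootstrap.

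The growth rates in Proposition 2 are asymptotic worst cases for balanced models. We have not measured the error rate for a particular survey. Our results concern the FWER and the number of false rejections, and they do not settle the validity of the false discovery rate procedure of Romano et al. (2008) for mixed parameters.

## A Appendix

### A.1 Regularity conditions

1. The parameter $\theta$ is fixed, with $0<\delta<\infty$. The binomial size $n\ge1$ is fixed. Covariates, if present, are bounded and of fixed dimension.
2. $\|\hat\theta-\theta\|\log D=o_P(1)$.
3. $P^*(\|\hat\theta^*-\hat\theta\|\log D>\epsilon)=o_P(1)$ for every $\epsilon>0$, and $q(A)$ is computed without Monte Carlo error.

The rates in Conditions 2 and 3 hold trivially for known $\theta$. They are weaker than the polynomial rates used by Reluga et al. (2019b).

Below, $L=\log D$ and $t_j=1-(1-\alpha)^{1/j}$, so that $\alpha/j\le t_j\le a/j$ and $jt_j\to a$. We write "w.h.p." for "with probability tending to one". We use the following fact about the order statistics $U_{(1)}\le\dots\le U_{(D)}$ of a uniform sample.

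**(U)** The ratios $DU_{(j)}/j$ are bounded away from $0$ and $\infty$ in probability, uniformly in $j$. They tend to one in probability, uniformly over $j\ge j_D$, whenever $j_D\to\infty$.

It follows from the strong law and the representation of $U_{(j)}$ as a ratio of partial sums of exponential variables.

### A.2 Proof of Proposition 1

The critical value $q(A)$ depends only on $|A|$ and increases with it. For $|A|=j$ we have $P\{|S_{0d}|>q(A)\}\le t_j$. By (2), $\mathbb EV\le j-1+aD/j$. Take $j=\lceil\sqrt{aD}\rceil$. If this exceeds $D$, the bound is trivial.

For sharpness, let $y_d$ be uniform on $(0,1)$, and call area $d$ *flagged* if $y_d>1-v/\sqrt D$. Set $\tilde\zeta_d=-y_d$ for flagged areas and $\tilde\zeta_d=-2$ otherwise. Let $\zeta_d=\tilde\zeta_d+e_d$, where, given $y_d$, the error $e_d$ equals $y_d$ with probability $1-D^{-2}$ and $-(D^2-1)y_d$ otherwise. Then $\tilde\zeta_d$ is the BP. Take $c=0$.

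The number of flagged areas is $M=v\sqrt D+o_P(\sqrt D)$, and w.h.p. these are exactly the areas with true hypotheses. For large $D$, the half-width used with $j$ undecided areas is at most $1-t_j+D^{-2}$. Hence all other areas leave in the first round.

Suppose that the procedure ends with $j\ge1$ undecided areas. They are the flagged areas with the smallest $y_d$. With $U_d=1-y_d$, non-rejection gives $U_{(M-j+1)}\ge t_j-D^{-2}$. By (U),
$$j+Dt_j\le v\sqrt D+o_P(\sqrt D).$$
But $\min_j(j+Dt_j)\sim2\sqrt{aD}$. So w.h.p. all hypotheses are rejected and $V=M$. ∎

### A.3 Proof of Proposition 2

In a balanced model we drop the index of $\psi_d$ and $\hat\sigma_d$, and write $\hat r(A)=\hat\sigma q(A)$. By the monotone likelihood ratio property, $\psi(y,\theta)$ is strictly increasing in $y$. Areas are therefore rejected in increasing order of $y_d$.

**Step 1: Bootstrap half-widths.** Put $e_d=\zeta_d-\psi_0(y_d,\theta)$, where $\psi_0(y,\theta)=y$ in case (d) and $\psi_0=\psi$ otherwise. Let $r_j(\alpha',\theta')$ be the smallest $r$ with
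$$P_{\theta'}(|e_1|>r)\le1-(1-\alpha')^{1/j}.$$
This is the $(1-\alpha')$-quantile of $\max_{d\le j}|e_d|$ under $\theta'$.

The half-width $\hat r(A)$ is the bootstrap $(1-\alpha)$-quantile of $\rho^*\max_{d\in A}|e_d^*-\Delta_d^*|$, where
$$\rho^*=\hat\sigma/\hat\sigma^*,\qquad \Delta_d^*=\hat\zeta_d^*-\psi_0(y_d^*,\hat\theta).$$
Fix $0<\eta<\min(\alpha,1-\alpha)$. Suppose that, with bootstrap probability at least $1-\eta$, we have $|\rho^*-1|\le\epsilon<1$ and $\max_d|\Delta_d^*|\le\xi$. Then the definition of a quantile gives, for all nonempty $A$,
$$(1-\epsilon)\{r_{|A|}(\alpha+\eta,\hat\theta)-\xi\}\le\hat r(A)\le(1+\epsilon)\{r_{|A|}(\alpha-\eta,\hat\theta)+\xi\}.\tag{5}$$
In all four models $g_1$ is positive and continuous, so $\rho^*\to1$.

**Step 2: Logit model.** Since $y_d$ takes finitely many values, $\max_d|\Delta_d^*|\to0$ and $\max_d|\hat\zeta_d-\tilde\zeta_d|\to0$ in probability. For each $\epsilon>0$, the probability $P_{\theta'}(y_1=0,\ \zeta_1>1-\epsilon)$ is bounded away from zero for $\theta'$ near $\theta$. By (5),
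$$\hat r(A)\ge1-\psi(0,\theta)-o_P(1)\quad\text{uniformly over }|A|\ge\sqrt D.$$
W.h.p. more than $\sqrt D$ areas have $y_d\ge1$. As $\psi(1,\theta)>\psi(0,\theta)$, their upper limits exceed one in every round, so none of them is rejected. The areas with $y_d=0$ are either all rejected in the first round, or the procedure stops there. This proves (a).

**Step 3: Fay–Herriot model.** After a fixed affine change of scale,
$$\tilde\zeta_d=\sqrt\gamma X_d,\qquad \zeta_d=\sqrt\gamma X_d+\sqrt{1-\gamma}\,Z_d,$$
with independent standard normal $X_d$ and $Z_d$. Let $\bar\Phi=1-\Phi$ and define
$$z(x)=\frac{c-\sqrt\gamma x}{\sqrt{1-\gamma}},\qquad p(x)=\bar\Phi\{z(x)\},\qquad h(x)=D\bar\Phi(x)p(x).$$
Thus $p(X_d)$ is the conditional probability that $H_d$ is true, and $h$ is log-concave.

Conditions 2 and 3 give $\max_d|\hat\zeta_d-\tilde\zeta_d|=o_P(L^{-1/2})$. They also allow $\epsilon=o(1/L)$ and $\xi=o(L^{-1/2})$ in (5), and they give $r_j(\cdot,\hat\theta)/r_j(\cdot,\theta)=1+o_P(1/L)$. The half-widths are $O(\sqrt L)$. In that range, a shift of size $o(L^{-1/2})$ changes a normal tail by a factor $1+o(1)$. For small $\eta$, the following therefore holds w.h.p. in every round with $j$ undecided areas, and for each such area $d$:
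$$d\text{ is rejected}\ \Rightarrow\ p(X_d)\le\frac aj,\qquad\quad p(X_d)<\frac{\alpha-2\eta}{2j}\ \Rightarrow\ d\text{ is rejected}.\tag{6}$$

*Upper bound.* Let $X_{[i]}$ be the $i$th largest $X_d$, so that $\bar\Phi(X_{[i]})=U_{(i)}$. This area can only be rejected in a round with $j\ge i$. By (6), it then satisfies $h(X_{[i]})\le aDU_{(i)}/i$. By (U), all rejected areas have $h(X_d)\le K$, with probability arbitrarily close to one for large $K$ and $D$. Also $\max_dX_d\le\sqrt{2L}$ w.h.p.

Let $\Lambda=\phi/\bar\Phi$. The expected number of true hypotheses satisfying both restrictions is
$$\int_{-\infty}^{\sqrt{2L}}h(x)\,1\{h(x)\le K\}\,\Lambda(x)\,dx.$$
The part over $x<0$ is at most $K$, since $\Lambda\le2\phi$ there. On $[0,\infty)$ we have $\Lambda(x)\le x+1$ and $(\log h)''\le-\Lambda'\le-C_0$ for an absolute constant $C_0>0$. The set $\{x\ge0:h(x)\le K\}$ splits into at most two intervals on which $h$ is monotone. On each of them, $h(x)\le K\exp\{-C_0(x-x_0)^2/2\}$, where $x_0$ is the endpoint at which $h$ is largest. The integral is therefore $O(K\sqrt L)$, uniformly in $c$.

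*Lower bound.* Define $c$ by $D\bar\Phi(c)=v\sqrt L$. Then $c\sim\sqrt{2L}$, and the number of true hypotheses is $\{v+o_P(1)\}\sqrt L$. It suffices to show that w.h.p. every hypothesis is rejected.

Put $w=(x-\sqrt\gamma c)/\sqrt{1-\gamma}$, so that $x^2+z(x)^2=c^2+w^2$. By Mills' ratio, uniformly in the window $|x-\sqrt\gamma c|\le\sqrt c$,
$$h(x)\sim h_0e^{-w^2/2},\qquad h_0=\frac{v}{2\sqrt{\pi\gamma(1-\gamma)}}<\frac\alpha2 .$$
By log-concavity, $h\to0$ uniformly outside the window. Inside it, $D\bar\Phi(x)=D^{1-\gamma+o(1)}\to\infty$. Both parts of (U) now give
$$\max_j\ j\,p(X_{[j]})=\max_j\ h(X_{[j]})\frac{j}{DU_{(j)}}\le h_0+o_P(1).$$
Choose $\eta$ with $h_0<(\alpha-2\eta)/2$. By (6), w.h.p. the procedure cannot stop with $j\ge1$ undecided areas. This proves (b).

**Step 4: Poisson-gamma model.** Put $W_d=\zeta_d/\gamma$ and $Z_d=e_d/\gamma=W_d-y_d-\delta$. Given $y_d$, the variable $W_d$ is $Gamma(y_d+\delta,1)$. Hence
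$$\mathbb E(e^{uZ_d}\mid y_d)=e^{(y_d+\delta)\chi(u)},\qquad u<1.\tag{7}$$
The count is negative binomial, with $\log P(y_d\ge k)=-\ell k+O\{\log(k+2)\}$. In particular, $\mathbb Ee^{ty_d}<\infty$ for $t<\ell$, and $\max_dy_d=O_P(L)$.

The joint density of $(y_d,W_d)$ at $(k,w)$ is proportional to $\gamma^kw^{k+\delta-1}e^{-w}/k!$. For $0<x<b$, Stirling's formula gives, as $t\to\infty$,
$$\log P\big(y_d=\lfloor xt\rfloor,\ bt\le W_d\le bt+1\big)=-tI(x,b)+o(t),\tag{8}$$
where, with $u=1-x/b$,
$$I(x,b)=\ell x+b-x-x\log(b/x)=x\{\ell-\chi(u)\}+u(b-x).$$

We claim that $\log P(|Z_d|>t)\sim-st$. The upper bound follows from (7), Chernoff's inequality and $\chi(-u)\le\chi(u)<\ell$ for $0<u<s$. The lower bound follows from (8) with $u=s$ and $b-x=1$, where $I=s$. Both bounds are locally uniform in $\theta$. Since $\psi$ is linear in $y$, we may take $\xi=o(L)$ in (5). Uniformly in $A$ and $d$, we obtain
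$$\hat r(A)/\gamma=s^{-1}\log|A|+o_P(L),\qquad \hat\zeta_d/\gamma=y_d+o_P(L).\tag{9}$$

Let $N(k)=\#\{d:y_d\ge k\}$. Represent the counts so that $y_d\ge k$ exactly when $U_d\le P(y_1\ge k)$. Then (U) gives, uniformly in $d$,
$$\log N(y_d)=L-\ell y_d+o_P(L).\tag{10}$$
Write $m=\min(\ell,s)$ and $\tau=1-\kappa$, so that $\chi(\tau s)+\tau m=\ell$.

*Upper bound.* Suppose that $H_d$ is falsely rejected at some threshold $c$. At least $N(y_d)$ areas are undecided at the start of that round. By (9) and (10),
$$sZ_d+\ell y_d\ge L-o_P(L).$$
Moreover, the first round must have rejected something, so $\zeta_d\ge c>\hat r([D])$. By (9),
$$sZ_d+sy_d\ge L-o_P(L).$$
Thus $sZ_d+my_d\ge L-o_P(L)$, with a remainder that does not depend on $c$ or $d$.

For $0<\tau'<\tau$, (7) shows that $\mathbb E\exp\{\tau'(sZ_d+my_d)\}<\infty$. The expected number of areas with $sZ_d+my_d\ge(1-\epsilon)L$ is therefore $O(D^{1-\tau'(1-\epsilon)})$. Letting $\tau'\uparrow\tau$ and $\epsilon\downarrow0$ proves the upper bound.

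*Lower bound.* Choose $0<x<b$ such that
$$1-x/b=\tau s,\qquad s(b-x)+mx=1.$$
Then $I(x,b)=\tau\{mx+s(b-x)\}=\tau$. Fix $0<\epsilon<\kappa/2$ and put $c=\gamma(b+\epsilon)L$.

Suppose that the final undecided set $A$ is nonempty, and let $d\in A$ have the smallest count. Then $|A|\le N(y_d)$. If $y_d\le xL$, then (9), (10) and $m\le\ell$, $m\le s$ give
$$(b+\epsilon)L\le y_d+\frac{L-my_d}{s}+o_P(L)\le\Big(x+\frac{1-mx}{s}\Big)L+o_P(L)=bL+o_P(L).$$
This is impossible w.h.p., so every area with $y_d\le xL$ is rejected.

Since $\partial I/\partial b<1$, we have $I(x,b+\epsilon)\le\tau+\epsilon$. By (8), the number of areas with $y_d\le xL$ and $\zeta_d\ge c$ is binomial with mean at least $D^{\kappa-\epsilon+o(1)}$. Hence $V(c)\ge D^{\kappa-2\epsilon}$ w.h.p. Letting $\epsilon$ decrease to zero slowly with $D$ proves (c).

**Step 5: Poisson-lognormal model.** Given $y_d=y$, the density of $\log\zeta_d$ at $x$ is proportional to $\exp\{yx-e^x-(x-\beta)^2/(2\delta^2)\}$. Its derivative integrates to zero, so
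$$\psi(y,\theta)=y-\{\mathbb E(\log\zeta_d\mid y_d=y)-\beta\}/\delta^2 .$$
The conditional expectation increases with $y$, which gives $\psi(y,\theta)\le y+C$. By Jensen's inequality, that expectation is at most $\log(y+C)$. Thus $|\psi(y,\theta)-y|\le C'\log(y+2)$, locally uniformly in $\theta$. As $\max_dy_d=O_P(D)$, we get $\max_d|\hat\zeta_d-y_d|=O_P(L)$. The same argument under $P^*$ allows $\xi=L^2$ in (5).

Next we show that, locally uniformly in $\theta$,
$$\log P(|\zeta_d-y_d|>t)\sim-2\delta^{-2}\log^2t.\tag{11}$$
By the central limit theorem, the probability is at least a constant times $P(\zeta_d\ge t^2)$ for large $t$. Conversely, the Poisson bound
$$P(|y_d-\zeta_d|>t\mid\zeta_d)\le2\exp[-t^2/\{2(\zeta_d+t)\}]$$
shows that it is at most $P(\zeta_d>t^{2-\epsilon})+2\exp(-t^\epsilon/4)$ for $0<\epsilon<1$ and $t\ge1$. The lognormal tail now gives (11). By (5), uniformly in $A$,
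$$\log\{1+\hat r(A)\}=\delta\sqrt{\tfrac12\log|A|}+o_P(\sqrt L).\tag{12}$$

*Upper bound.* Apply (2) with $j=\lceil\sqrt D\rceil$. By (12), each area counted there has $\log(\zeta_d-y_d)\ge\{\delta/2-o_P(1)\}\sqrt L$. By (11) and Markov's inequality, there are at most $D^{1/2+o_P(1)}$ such areas. This bound does not involve $c$.

*Lower bound.* Fix $0<\epsilon<1/4$ and put $\log c=\delta\sqrt{(1+2\epsilon)L}$. By (12), $\hat r([D])=o_P(c)$. So w.h.p. the first round rejects every area with $y_d\le c/2$. Since
$$P(y_d>c/2)\le P(\zeta_d>c/4)+2e^{-c/16}=D^{-1/2-\epsilon+o(1)},$$
we have $|A_2|\le D^{1/2-\epsilon+o_P(1)}$. By (12), $\hat r(A_2)=o_P(\sqrt c)$. Hence w.h.p. every area with $y_d\le c-\sqrt c$ has been rejected after two rounds.

The event $c\le\zeta_d\le c+1$ has probability $D^{-1/2-\epsilon+o(1)}$. Given this event, the probability of $y_d\le c-\sqrt c$ tends to $\Phi(-1)$. Thus w.h.p. two rounds produce at least $D^{1/2-2\epsilon}$ false rejections. Letting $\epsilon$ decrease slowly proves (d). ∎

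### A.4 Proof of Proposition 3

(a) For each $d$ with $q_d<\infty$, choose $t^{(d)}$ with $d\in R(t^{(d)})$. Put $T=t^{(d)}$ if $d$ is the first such index with $E_d\ge t_d^{(d)}$, and put $T=0$ if there is none. In the first case, $H_d$ is true and is rejected. Hence
$$Q\big(E_d\ge t_d^{(d)}\text{ for some }d\big)\le\alpha.$$
Let $t_d^{(d)}\downarrow q_d$ and use the continuity of the marginals. The single-step rule errs only if $E_d\ge T_d\ge q_d$ for some $d$, so it has level $\alpha$.

(b) Write $\bar F=1-F$ and suppose that the bound fails. Then there is $v<\min\{1/4,\sum_d\bar F(q_d)\}$ with $v(1-2v)>\alpha$. Choose numbers $x_d$ such that $p_d=\bar F(x_d)$ sum to $v$, with $q_d<x_d<\infty$ if $\bar F(q_d)>0$ and $x_d=\infty$ otherwise. All $x_d$ are positive.

By monotonicity, there is $M$ such that, for each finite $x_d$, we have $d\in R(t)$ when $t_d=x_d$ and all other coordinates equal $M$. As in the example of Lee et al. (2026), we make the other hypotheses overwhelmingly significant. Put $T_d=x_d$ if $|E_d|\ge x_d$, and $T_d=M$ otherwise. The pairs $(T_d,E_d)$ are independent, and $\mathbb E(E_d\mid T_d)=0$ by symmetry.

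A false rejection occurs if $E_d\ge x_d$ and $|E_i|<x_i$ for all $i\ne d$. These events are disjoint, so
$$\mathrm{FWER}\ge\sum_dp_d\prod_{i\ne d}(1-2p_i)\ge v(1-2v)>\alpha,$$
a contradiction. ∎

### A.5 Proof of Proposition 4

Let $f_{d,\theta}$ be the density of $\zeta_d$. For $\theta'$ near $\theta$ and all $d$,
$$|\log f_{d,\theta'}(z)-\log f_{d,\theta}(z)|\le\|\theta'-\theta\|\,G(z).$$
In the three models, $G(z)$ is a constant times $1+z^2$, $1+z+|\log z|$ and $1+\log^2z$, respectively. In each case $\sup_d\mathbb Ee^{\epsilon_0G(\zeta_d)}<\infty$ for some $\epsilon_0>0$.

Put $\Delta=\|\hat\theta-\theta\|/\epsilon_0$. By Condition 2 and Markov's inequality, w.h.p. $\hat\theta$ lies in the above neighbourhood, $\Delta\le1$, and
$$\max_d\mathbb E\big(e^{\epsilon_0G(\zeta_d)}\mid y_d\big)\le D^2.$$
This event depends on the data but not on the thresholds. We work on it and hold $\hat\theta$ fixed.

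Let $\pi_d=P(\zeta_d\ge c_d\mid y_d)$ and $J_d=f_{d,\hat\theta}(\zeta_d)/f_{d,\theta}(\zeta_d)$. The law of $y_d$ given $\zeta_d$ does not involve $\theta$, so
$$\hat\pi_d=\frac{\mathbb E(J_d1\{\zeta_d\ge c_d\}\mid y_d)}{\mathbb E(J_d\mid y_d)}.$$
By Jensen's inequality, the denominator is at most $D^{2\Delta}$. Since $P\{\epsilon_0G(\zeta_d)>4L\mid y_d\}\le D^{-2}$, the numerator is at least $D^{-4\Delta}(\pi_d-D^{-2})$. Therefore
$$\pi_d\le D^{6\Delta}\hat\pi_d+D^{-2}.$$

Let $R$ be the set rejected by (4). Then $\sum_{d\in R}\hat\pi_d\le a$. Given the data, the $\zeta_d$ are independent, so the conditional FWER is
$$1-\prod_{d\in R}(1-\pi_d)\le1-\prod_{d\in R}(1-\hat\pi_d)+\sum_{d\in R}(\pi_d-\hat\pi_d)_+\le\alpha+a(D^{6\Delta}-1)+D^{-1}.$$
By Condition 2, this is $\alpha+o_P(1)$, uniformly in the thresholds. The conditional FWER is bounded by one, so taking expectations completes the proof. ∎

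## References

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. *arXiv:2507.21465*.

Bolin, D. and Lindgren, F. (2015). Excursion and contour uncertainty regions for latent Gaussian models. *J. R. Statist. Soc. B*, 77(1):85–106.

Goeman, J. J., Hemerik, J., and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.*, 49(2):1218–1238.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scand. J. Statist.*, 6(2):65–70.

Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.*, 24(244):1–41.

Kramlinger, P., Krivobokova, T., and Sperlich, S. (2018). Marginal and conditional multiple inference in linear mixed models. *arXiv:1812.09250*.

Lee, J., Barber, R. F., Samworth, R. J., and Ren, Z. (2026). Compound p-values for competition-based testing. *arXiv:2610.20411*.

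Marcus, R., Peritz, E., and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika*, 63(3):655–660.

Reluga, K., Lombardía, M. J., and Sperlich, S. (2019a). Simultaneous inference for mixed and small area parameters. *arXiv:1903.02774*.

Reluga, K., Lombardía, M. J., and Sperlich, S. (2019b). Simultaneous inference for empirical best predictors with a poverty study in small areas. *arXiv:1912.11028*.

Romano, J. P., Shaikh, A. M., and Wolf, M. (2008). Control of the false discovery rate under dependence using the bootstrap and subsampling. *Test*, 17(3):417–442.

Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *J. Am. Stat. Assoc.*, 100(469):94–108.
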